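# When Can the Bayes Factor Tell Logit from Probit? A Criterion for Fixed Designs and an Exact Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much evidence about the link function binary responses can carry, conditionally on the design. The coefficients have a centered Gaussian prior, and a probit model is compared with a model whose link is logistic, Student-$t$, or a similar scale mixture of Gaussian CDFs. Let $\Gamma$ be the prior covariance matrix of the linear predictors, and let $\mathcal S=\sum_i(\sum_{j\ne i}\Gamma_{ij}^2)^3$. For every design with $\|\Gamma\|$ bounded, we prove that the squared Hellinger distance between the marginal law of the responses and that of a matched probit model is of order $\min\{1,\mathcal S\}$. Hence the Bayes factor tends to one if and only if $\mathcal S\to0$, and it is consistent if $\mathcal S\to\infty$.

We also solve the critical regime, assuming that the diagonal of $\Gamma$ stays away from zero and that its off-diagonal part vanishes in operator norm and in entrywise $\ell^6$ norm. There the log Bayes factor is asymptotically an explicit quartic polynomial of the responses, with an explicit Gaussian limit.

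*Keywords:* Bayes Factor; Goodness of Link; Hellinger Distance; Logistic Regression; Scale Mixtures.

## 1 Introduction

Every binary regression starts with the choice of a link function, and the usual candidates, logit and probit, are hard to separate even with one covariate (Chambers and Cox, 1967). When the number $p$ of covariates exceeds the sample size $n$, both links typically fit the data perfectly, so deviances and classical goodness-of-link tests (Pregibon, 1980) give no guidance.

Bayesian conjugacy offers another route. Durante (2019) showed that the marginal likelihood of a probit model with a Gaussian prior is the normalizing constant of a unified skew-normal (SUN) density. Onorati and Liseo (2022) extended this to scale mixtures of Gaussian links through their perturbed SUN (pSUN) family. They point to the discrimination among links as an unsettled issue, and they report a logit versus probit Bayes factor for a dataset with $p>n$. That Bayes factor can therefore be computed. We ask for which designs it carries information.

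Related results concern random designs or other parameters. Kong and Valiant (2018) estimate the signal strength of a logistic model with isotropic Gaussian covariates from order $\sqrt p$ observations. For unknown covariance they use polynomial statistics which need order $p^{1-1/k}$ observations. Sawaya et al. (2024) estimate the link by deconvolution when the covariates are Gaussian and $n$ is proportional to $p$. Fan et al. (2026) show that learning the prior of a linear model takes $p^{1-o(1)}$ observations.

The difficulty in our problem is that both models are, in general, far from the law of independent responses, so a second moment calculation around that law fails. The same obstacle arises in planted-versus-planted testing, where lower bounds are often restricted to low-degree polynomials (Rush et al., 2023; Skeja et al., 2026). Our bounds apply to all tests and use no randomness or symmetry of the design.

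Assume a centered Gaussian prior and a link satisfying condition (1) below. Then:

1. For every design with bounded prior variances of the linear predictors, a single index $\mathcal S$ bounds the information which separates the model from a matched probit model.
2. If the prior covariance of the linear predictors has bounded operator norm, this bound is attained up to constants, for all $n$ and $p$. Under a side condition, the result extends to probit competitors with other priors or other covariates.
3. When the correlations among the linear predictors are weak and spread out, we obtain the log Bayes factor up to $o_P(1)$, its limit law, and the exact optimal error probabilities.

Section 2 defines the matched probit model. Section 3 contains the finite sample results and Section 4 the limit law. Section 5 gives examples, and Section 6 discusses what remains open. The proofs of the theorems are in the Supplementary Materials, which follow the text.

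## 2 The Averaged Probit Model

Code the responses as $Y_i\in\{-1,1\}$. Given $\beta$, they are independent with
$$\mathrm P(Y_i=1\mid\beta)=\Lambda(x_i'\beta),\qquad \beta\sim N_p(0,\Omega).$$
The design $X$ is fixed, so $\eta=X\beta\sim N_n(0,\Gamma)$ with $\Gamma=X\Omega X'$. Any positive semidefinite $\Gamma$ is allowed, which covers Gaussian process classification and random effects models. We assume throughout that
$$\Lambda(x)=\mathrm E\,\Phi(x/\sqrt V),\qquad V>0\text{ has unbounded support},\qquad \mathrm E V^{-3}<\infty. \tag{1}$$
Condition (1) holds for all Student-$t$ links. It also holds for the logistic link, for which $\sqrt V/2$ has the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991).

Let $P$ be the marginal law of $Y$. Its mass function $m(y)$ is the pSUN normalizing constant. For a correlation matrix $R$, let $P_R$ be the law of the signs of a $N_n(0,R)$ vector. A probit model whose linear predictors have prior $N_n(0,\Gamma^*)$ has marginal law $P_{R^*}$, where $R^*$ is the correlation matrix of $I+\Gamma^*$. Writing $m^*$ for its mass function, the Bayes factor is $\mathrm{BF}=m(Y)/m^*(Y)$.

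We use the Hellinger distance, $H^2=\sum_y(\sqrt{m(y)}-\sqrt{m^*(y)})^2$, and the total variation distance $\mathrm{TV}$. Along a sequence of models, $\mathrm{BF}\to1$ in probability if and only if $H\to0$. The Bayes factor is *consistent*, meaning that it tends to $\infty$ under $P$ and to $0$ under $P_{R^*}$, if and only if $\mathrm{TV}\to1$. The smallest sum of the two error probabilities of any test is $1-\mathrm{TV}$.

Let $V_1,\dots,V_n$ be independent copies of $V$, and set
$$w_i=(\Gamma_{ii}+V_i)^{-1/2},\qquad \bar w_i=\mathrm Ew_i,\qquad \tau_i=\frac{\mathrm Ew_i^3}{\bar w_i^3}-1>0 .$$
Given the $V_i$, the responses are the signs of a Gaussian vector with correlations $w_iw_j\Gamma_{ij}$. Averaging these correlations gives the natural competitor.

**Definition 1.** Let $A_{ij}=\bar w_i\bar w_j\Gamma_{ij}$ for $i\ne j$, and $A_{ii}=0$. The *averaged probit model* is $P_{I+A}$. With $r_i=\sum_{j\ne i}\Gamma_{ij}^2$, the *star index*, the *pair index* and the *mismatch* of a competitor $R^*$ are
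$$\mathcal S=\sum_i r_i^3,\qquad \mathcal B=\sum_{i\ne j}\Gamma_{ij}^6,\qquad \mathcal E=\|R^*-I-A\|_F^2 .$$

Define $\bar V_i>0$ by $\bar w_i=(\Gamma_{ii}+\bar V_i)^{-1/2}$. The averaged model is the probit regression with rows $x_i/\sqrt{\bar V_i}$ and prior covariance $\Omega$. If the $\Gamma_{ii}$ are all equal, it is the probit regression with the original design and prior covariance $\Omega/\bar V_1$. Note that $\mathcal B\le\mathcal S$, and that $\mathcal B/\mathcal S$ is small when each $r_i$ is spread over many entries.

## 3 Discrimination between Links for a Fixed Design

The first result limits the evidence available to any procedure.

**Theorem 1.** *If $\max_i\Gamma_{ii}\le M$, then for every correlation matrix $R^*$,*
$$H^2(P,P_{R^*})\le C(\mathcal S+\mathcal E),$$
*where $C$ depends only on $M$ and on the link.*

**Proof:** See Supplementary Materials.

The proof moves from the averaged probit model to $P$ by changing the law of the $V_i$. The change in the $i$-th response curve is orthogonal to all polynomials of degree two in $\eta_i$. It can therefore affect the law of $Y$ only through products $\Gamma_{ij}\Gamma_{ik}\Gamma_{il}$, that is, through stars with center $i$ and three edges. The index $\mathcal S$ is their total squared weight. When the spectrum is bounded, the bound is attained.

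**Theorem 2.** *Assume that $\|\Gamma\|\le M$ and that the eigenvalues of $R^*$ lie in $[1/M',M']$. There are positive constants $\varepsilon_0,c,C$, depending only on $M$, $M'$ and the link, such that the condition*
$$\min\{\mathcal B,\mathcal E\}\le\varepsilon_0(\mathcal S+\mathcal E) \tag{2}$$
*implies*

A. $\ c\min\{1,\mathcal S+\mathcal E\}\le H^2(P,P_{R^*})\le C(\mathcal S+\mathcal E)$,

B. $\ 1-\mathrm{TV}(P,P_{R^*})\le C(\mathcal S+\mathcal E)^{-1/2}$.

*Along any sequence satisfying these assumptions, $\mathrm{BF}\to1$ if and only if $\mathcal S+\mathcal E\to0$, and the Bayes factor is consistent if $\mathcal S+\mathcal E\to\infty$.*

**Proof:** See Supplementary Materials.

Two cases deserve mention. For the averaged probit model $\mathcal E=0$, and the spectral condition on $R^*$ is automatic. Thus $H^2\asymp\min\{1,\mathcal S\}$ for every design with $\|\Gamma\|\le M$.

If instead $\mathcal B\le\varepsilon_0\mathcal S$, then (2) holds for every competitor. The evidence then has two sources which cannot cancel. The term $\mathcal S$ is due to the link, and no admissible choice of probit prior or covariates removes it. The term $\mathcal E$ would also separate two probit models. A large Bayes factor speaks about the link only when $\mathcal E$ is under control.

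## 4 The Limit Law of the Bayes Factor

We now describe the critical regime, where $\mathcal S$ is of order one. Let $u=AY$. Since $A_{ii}=0$, the entry $u_i$ is a leave-one-out score for the $i$-th response. Define
$$W=-\frac{2}{3\pi^2}\sum_i\tau_iY_i\big\{u_i^3-3(A^2)_{ii}u_i\big\},\qquad T=W-\mathrm E_{P_{I+A}}W,$$
$$\sigma_n^2=\frac{8}{3\pi^4}\Big\{\sum_i\tau_i^2(A^2)_{ii}^3+3\sum_{i\ne j}\tau_i\tau_jA_{ij}^2(A^2)_{ij}^2\Big\}.$$

**Theorem 3.** *Consider a sequence of models with a fixed link, such that*
$$1/M\le\Gamma_{ii}\le M,\qquad \|\Gamma-\mathrm{diag}(\Gamma)\|\to0,\qquad \mathcal B\to0,\qquad\mathcal E\to0 .$$
*If $\sigma_n^2\to\sigma^2<\infty$, then*

A. *$\ \log\mathrm{BF}=T-\sigma^2/2+o_P(1)$ under both models,*

B. *$\ \log \mathrm{BF}$ converges in law to $N(-\sigma^2/2,\sigma^2)$ under $P_{R^*}$ and to $N(\sigma^2/2,\sigma^2)$ under $P$, and $1-\mathrm{TV}\to2\Phi(-\sigma/2)$.*

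*If $\sigma_n^2\to\infty$, the Bayes factor is consistent.*

**Proof:** See Supplementary Materials.

The ratio of two $n$-dimensional integrals thus reduces to a goodness-of-link statistic, which correlates each response with the cube of its leave-one-out score. Given $A$ and the centering constant, which does not involve the responses, it costs $O(n^2)$ operations. The assumptions allow $\|A\|_F\to\infty$, in which case both models are asymptotically singular with respect to independent responses.

## 5 Examples

### 5.1 Many Covariates, Not Necessarily Gaussian

Let $x_i=\Sigma^{1/2}z_i$, where the entries of all the $z_i$ are independent, centered and uniformly sub-Gaussian, with unit variance. Let $K=\Sigma^{1/2}\Omega\Sigma^{1/2}$ have fixed trace $\gamma^2>0$ and $\|K\|=O(1/p)$. Put
$$p_e=\gamma^4/\mathrm{tr}K^2,\qquad \varrho=\gamma/\sqrt{\gamma^2+V}.$$
The competitor has the same design and prior covariance $\Omega/\bar V$, where $\gamma/\sqrt{\gamma^2+\bar V}=\mathrm E\varrho$.

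Suppose $n,p\to\infty$ and $n^4/p_e^3\to\lambda<\infty$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013), with a net argument for the operator norm, gives
$$\|\Gamma-\gamma^2I\|=O_P(\sqrt{n/p}),\qquad \max_{i,j}|(\Gamma-\gamma^2I)_{ij}|=O_P(\sqrt{\log n/p}).$$
It also gives $|Kz_i|^2\sim\mathrm{tr}K^2$ uniformly in $i$. Bernstein's inequality, applied given $z_i$, then yields $r_i\sim n\,\mathrm{tr}K^2$ uniformly in $i$. Consequently
$$\mathcal B=O_P(n^2\log^3n/p^3),\qquad \mathcal E\le C\sum_ir_i(\Gamma_{ii}-\gamma^2)^2=O_P(n^2\log n/p^2),$$
and the second sum in $\sigma_n^2$ is $O_P(n^3\log n/p^3)$. All three vanish, so Theorem 3 applies, in probability over the design, with
$$\sigma^2=\frac{8\lambda}{3\pi^4}(\mathrm E\varrho)^6\big\{\mathrm E\varrho^3-(\mathrm E\varrho)^3\big\}^2 .$$
If $\lambda=\infty$, consistency follows because discarding observations cannot increase $\mathrm{TV}$.

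The constant is small. From $\mathrm E\varrho^3\le\mathrm E\varrho$ one gets $\sigma^2\le\lambda/1600$. Asymptotic error probabilities of $5\%$ under both models therefore require $n>11\,p_e^{3/4}$.

### 5.2 Orthogonal Designs with a g-Prior

Let $\Omega=g_0(X'X)^{-1}$ with $g_0$ fixed. Suppose that all leverages equal $p/n\le1/2$, as in a two-level orthogonal design. Then $\|\Gamma\|=g_0$ and $r_i=g_0^2(p/n)(1-p/n)$, so $\mathcal S\asymp p^3/n^2$.

The averaged model is again a probit regression with a g-prior. By Theorem 2, the Bayes factor against it tends to one if and only if $p=o(n^{2/3})$, and it is consistent if $p/n^{2/3}\to\infty$. Here, unlike in Section 5.1, adding covariates helps.

### 5.3 Clustered Responses

Take $G$ clusters of size $k\ge2$, each with a random intercept of variance $a/k$, where $a$ is fixed. Then $\|\Gamma\|=a$ and $\mathcal S\asymp G/k^2$. Of order $k^2$ clusters are thus necessary and sufficient to discriminate against the averaged model.

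This example also shows that (2) cannot be dropped. For $k=2$, the law $P$ is determined by the within-cluster moment $\mu=\mathrm EY_1Y_2$. The probit model with latent correlation $\sin(\pi\mu/2)$ reproduces $P$ exactly, although $\mathcal S\to\infty$.

### 5.4 Vague Priors

When the prior variances are very large, a simpler bound is available. Take the logistic link, for which $\mathrm EV=\pi^2/3$, and the probit prior $\Omega/\mathrm EV$. This is the scaling used by Onorati and Liseo (2022). Conditioning on the $V_i$, and using the convexity of $H^2$ with inequality (11) below, gives
$$H^2\le2\,\mathrm{Var}(V)\sum_i\big\{(\Gamma+\mathrm EV\cdot I)^{-1}\big\}_{ii}^2 .$$
Hence $\mathrm{BF}\to1$ whenever $\lambda_{\min}(\Gamma)/\sqrt n\to\infty$.

## 6 Conclusion

For centered Gaussian priors with $\|\Gamma\|$ bounded, the order of the information which separates logit from a matched probit model can be read from the design before any response is observed. Under the assumptions of Theorem 3, one quartic statistic carries all of it asymptotically.

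Some questions remain open. Theorem 2 does not cover eigenvalues of $\Gamma$ which grow with $n$, such as the one produced by an intercept with fixed prior variance. Outside the regime of Theorem 3, we have not shown that a large but bounded $\mathcal S$ rules out consistency. Non-centered priors, for which stars with two edges appear, and shrinkage priors are not treated.

---

# Supplementary Materials

## S1 Preliminary Results

Constants $c,C>0$ depend only on the link, $M$ and $M'$. By continuity in $\Gamma_{ii}\in[0,M]$, the numbers $\bar w_i,\bar V_i,\tau_i$ lie in $[c,C]$. Hence $|A_{ij}|\asymp|\Gamma_{ij}|$ for $i\ne j$, and
$$I+A=\mathrm{diag}(\bar w)\{\Gamma+\mathrm{diag}(\bar V)\}\mathrm{diag}(\bar w)\succeq cI. \tag{3}$$
Two applications of the Cauchy–Schwarz inequality give
$$\sum_ir_i\sum_{j\ne i}\Gamma_{ij}^4\le\sqrt{\mathcal B\mathcal S}. \tag{4}$$

**The path.** For $s\in[0,1]$, let the $V_i$ be independent, each drawn from the law of $V$ with probability $s$ and equal to $\bar V_i$ otherwise. Let $P_s$ be the resulting law of $Y$, so that $P_0=P_{I+A}$ and $P_1=P$. Its mass function $m_s$ is positive and polynomial in $s$. Set $\ell_s=\partial_s\log m_s$. The Fisher information is
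$$I(s)=\mathrm E_s\ell_s^2=\sup\big\{(\partial_s\mathrm E_s\psi)^2:\ \mathrm{Var}_s\,\psi(Y)\le1\big\}.$$

**Latent representations.** A *representation* of a law on $\{-1,1\}^n$ consists of a centered Gaussian vector $g$ and odd functions $f_i$ whose first four derivatives are bounded by $C$. Given $g$, the $Y_i$ are independent with means $f_i(g_i)$. We use three representations.

- (a) For $P_s$, take $g=\eta$ and $f_{i,s}(x)=2\mathrm E\Phi(x/\sqrt{V_i})-1$.
- (b) For $P_s$ in Theorem 3, let $N=\Gamma-\mathrm{diag}(\Gamma)$ and $\|N\|<\nu\le1/(2M)$. Take $g\sim N_n(0,\nu I+N)$, and replace $V_i$ by $V_i+\Gamma_{ii}-\nu$ in $f_{i,s}$.
- (c) For $P_{R^*}$ in Theorem 2, take $g\sim N_n(0,R^*-I/M')$ and $f_i(x)=2\Phi(x\sqrt{M'})-1$.

In (a) and (b), the off-diagonal covariances are $\Gamma_{ij}$, and $\mathrm Ef_{i,s}(g_i+x)=2\mathrm E\Phi(w_ix)-1$. Therefore
$$\mathrm Ef_{i,s}'(g_i)=\sqrt{2/\pi}\,\bar w_i,\qquad \mathrm Ef_{i,s}'''(g_i)=-\sqrt{2/\pi}\,(1+s\tau_i)\bar w_i^3. \tag{5}$$
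In (c) the same formulas hold with $\bar w_i=1$ and $\tau_i=0$. All these laws are invariant under $Y\mapsto-Y$.

Identify a function $\psi$ on $\{-1,1\}^n$ with its multilinear polynomial. Let $D_J\psi$ be its mixed derivative in the coordinates of a set $J$. Let $b_J(g)$ be $D_J\psi$ evaluated at $(f_i(g_i))_i$, so that $b_J=\mathrm E[D_J\psi(Y)\mid g]$. The function $b_J$ does not involve the coordinates in $J$, and $\partial_jb_J=f_j'\,b_{J\cup\{j\}}$ for $j\notin J$.

Put $v_i=1-f_i(g_i)^2$ and $v_J=\prod_{i\in J}v_i$. The expansion $\psi(Y)=\sum_Jb_J\prod_{i\in J}(Y_i-f_i(g_i))$ is orthogonal given $g$, as in Bahadur (1961). Thus
$$\sum_{J\ne\emptyset}\mathrm E[v_Jb_J^2]=\mathrm E\,\mathrm{Var}(\psi\mid g)\le\mathrm{Var}\,\psi. \tag{6}$$

We also use the Gaussian interpolation formula. If the covariances $C_{jk}(t)$ of a centered Gaussian vector vary linearly and its variances are fixed, then $\frac{d}{dt}\mathrm EF=\sum_{j<k}C_{jk}'\,\mathrm E\,\partial_j\partial_kF$.

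**Lemma 1.** *In representations (a) and (b), there are functions $h_i$ with $|h_i|\le C$ and $\mathrm Eh_i(g_i)=-\sqrt{2/\pi}\,\tau_i\bar w_i^3/6$ such that, for every $\psi$,*
$$\partial_s\mathrm E_s\psi=\sum_i\sum_{j,k,l\ne i}\Gamma_{ij}\Gamma_{ik}\Gamma_{il}\,\mathrm E\big[h_i(g_i)\,F_{jkl}\,b_{\{i,j,k,l\}}\big]. \tag{7}$$
*Here $F_{jkl}=f_j'f_k'f_l'$ for distinct indices, $F_{jjl}=f_j''f_l'$ and $F_{jjj}=f_j'''$, symmetrically in the indices.*

**Proof:** Let $\Delta_i=f_{i,1}-f_{i,0}$. By multilinearity, $\partial_s\mathrm E_s\psi=\sum_i\mathrm E[\Delta_i(g_i)b_{\{i\}}]$. By oddness and (5), the functions $\Delta_i,\Delta_i',\Delta_i''$ have mean zero at $g_i$.

Let $\tilde g_i$ be an independent copy of $g_i$. Set $g_i^t=tg_i+\sqrt{1-t^2}\,\tilde g_i$ and $\varphi(t)=\mathrm E[\Delta_i(g_i^t)b_{\{i\}}]$. Since $b_{\{i\}}$ does not involve $g_i$, interpolation gives, for $q\le3$,
$$\varphi^{(q)}(t)=\mathrm E\Big[\Delta_i^{(q)}(g_i^t)\Big(\sum_{j\ne i}\Gamma_{ij}\partial_j\Big)^qb_{\{i\}}\Big].$$
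At $t=0$ the two factors are independent, so $\varphi(0)=\varphi'(0)=\varphi''(0)=0$. Taylor's formula for $\varphi(1)$ gives (7), with $h_i(g_i)=\frac12\int_0^1(1-t)^2\,\mathrm E[\Delta_i'''(g_i^t)\mid g_i]\,dt$. Its mean follows from (5). ∎

The next lemma iterates the Gaussian Poincaré inequality, a standard device (see Adamczak and Wolff, 2015).

**Lemma 2.** *In any representation, let $\theta=\|\mathrm{Cov}(g)\|\max_i\|f_i'\|_\infty^2$. If $\psi$ has degree at most four and $L_q=\sum_{|J|=q}(\mathrm ED_J\psi)^2$, then*
$$\mathrm{Var}\,\psi\le(1+4\theta)^4(L_1+L_2+L_3+L_4).$$

**Proof:** Let $G_q=\sum_{|J|=q}\mathrm Eb_J^2$, so that $G_5=0$. The Poincaré inequality gives $\mathrm{Var}\,b_J\le\theta\sum_{j\notin J}\mathrm Eb_{J\cup\{j\}}^2$. Hence $G_q\le L_q+(q+1)\theta G_{q+1}$. By the equality in (6), $\mathrm{Var}\,\psi\le\theta G_1+G_1+\dots+G_4$. Substituting the recursion proves the claim. ∎

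Write $\mu_{ij}=\mathrm EY_iY_j$ for $i\ne j$, with $\mu_{ii}=0$. For $|J|=4$, write $\kappa_J$ for the joint cumulant of $(Y_i)_{i\in J}$.

**Lemma 3.** *Consider a representation with $\|\mathrm{Cov}(g)\|\le C$ and off-diagonal covariances $\Gamma_{ij}$, and compute $\mathcal B,\mathcal S$ from these covariances. Then*
$$\sum_{|J|=4}\Big(\kappa_J-\sum_{i\in J}\mathrm Ef_i'''\prod_{j\in J\setminus\{i\}}\Gamma_{ij}\,\mathrm Ef_j'\Big)^2\le C\sqrt{\mathcal B\mathcal S}.$$

**Proof:** As the indices are distinct, $\kappa_J$ is also the joint cumulant of the $f_i(g_i)$. The tree formula (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995) states that
$$\kappa_J=\sum_{\mathcal T}\prod_{e\in\mathcal T}\Gamma_e\int_{[0,1]^{\mathcal T}}\mathrm E_{\mathcal T,t}\prod_{i\in J}f_i^{(\deg_{\mathcal T}i)}(g_i)\,dt .$$
The sum runs over the spanning trees of $J$. Under $\mathrm E_{\mathcal T,t}$ the vector is centered Gaussian with the original variances, and each $\Gamma_{ij}$ is multiplied by the smallest $t_e$ on the path from $i$ to $j$.

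By interpolation, each integrand differs from the product of the four separate means by at most $C\sum_{e'\subset J}|\Gamma_{e'}|$, where $e'$ runs over pairs. If $\mathcal T$ is a path, that product is zero because $f_i''$ is odd. The four stars give the main term.

The squared remainder is therefore at most $C\sum_{\mathcal T,e'}\Gamma_{e'}^2\prod_{e\in\mathcal T}\Gamma_e^2$. If $e'\notin\mathcal T$, choose an edge $e\in\mathcal T$ on the cycle closed by $e'$, and use $2\Gamma_e^2\Gamma_{e'}^2\le\Gamma_e^4+\Gamma_{e'}^4$. This leaves only spanning trees with one edge raised to the fourth power and the other two squared.

Each such tree has a leaf outside the distinguished edge. Summing over that leaf costs a factor $\max_ir_i\le C$, and the remaining sum is bounded by (4). ∎

**The leading tensor.** For $|J|=4$, define
$$\delta_J=-\frac4{\pi^2}\sum_{i\in J}\tau_i\prod_{j\in J\setminus\{i\}}A_{ij}.$$
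Separating equal and distinct centers in the square gives
$$\frac{\pi^4}{16}\|\delta\|^2=\sum_i\tau_i^2\sum_{j<k<l}A_{ij}^2A_{ik}^2A_{il}^2+\frac12\sum_{i\ne j}\tau_i\tau_jA_{ij}^2\Big\{(A^2)_{ij}^2-\sum_kA_{ik}^2A_{jk}^2\Big\}.$$
The sum over $j<k<l$ equals $(A^2)_{ii}^3/6+O(r_i\sum_jA_{ij}^4)$. For the last term use $2A_{ij}^2A_{jk}^2\le A_{ij}^4+A_{jk}^4$. By (4),
$$\|\delta\|^2=\sigma_n^2+O(\sqrt{\mathcal B\mathcal S}),\qquad c\,\mathcal S\le\sigma_n^2\le C\mathcal S. \tag{8}$$
The upper bound on $\sigma_n^2$ uses $(A^2)_{ij}^2\le Cr_ir_j\le C(r_i^2+r_j^2)$.

**Pair moments.** Under $P_s$ we have $\mu_{ij}^s=\frac2\pi\mathrm E\arcsin(w_iw_j\Gamma_{ij})$. Hence, for $i\ne j$,
$$\mu^s_{ij}=\tfrac2\pi A_{ij}+O(|\Gamma_{ij}|^3),\qquad c|\Gamma_{ij}|^3\le|\mu_{ij}^1-\mu_{ij}^0|\le C|\Gamma_{ij}|^3. \tag{9}$$
For the lower bound, expand the arcsine. The linear terms cancel, all the other differences have the sign of $\Gamma_{ij}$ by Jensen's inequality, and the cubic one has modulus at least $c|\Gamma_{ij}|^3$.

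**Differences of means.** Let $\psi$ be even of degree at most four, with quartic coefficients $a_J$. For two laws invariant under $Y\mapsto-Y$,
$$\mathrm E\psi-\mathrm E^*\psi=\sum_{|J|=4}a_J(\kappa_J-\kappa_J^*)+\frac12\sum_{i<j}(\mu_{ij}-\mu_{ij}^*)(\mathrm ED_{ij}\psi+\mathrm E^*D_{ij}\psi). \tag{10}$$
This follows by writing each fourth moment as its cumulant plus three products of pair moments.

## S2 Proofs of Theorems

### Proof of Theorem 1

Use representation (a). For $q=1,2,3$, the Gaussian density satisfies $\phi^{(q-1)}(z)^2\le C\Phi(-|z|)$. The Cauchy–Schwarz inequality and (1) then give
$$f_{j,s}^{(q)}(x)^2\le C\,\mathrm EV_j^{-q}\;\mathrm E\Phi(-|x|/\sqrt{V_j})\le C(1-|f_{j,s}(x)|)\le C(1-f_{j,s}(x)^2).$$
Hence $F_{jkl}^2\le Cv_{\{j,k,l\}}$. Moreover,
$$v_i\ge2s\,\mathrm P(V>4M)\,\Phi\big(-|\eta_i|/\sqrt{4M}\big)\ge cs\,e^{-\eta_i^2/(4M)},$$
so $\mathrm Ev_i^{-1}\le C/s$.

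A given set $J$ arises from at most 24 quadruples in (7). By the Cauchy–Schwarz inequality and (6),
$$I(s)\le24\sum_i\sum_{j,k,l\ne i}\Gamma_{ij}^2\Gamma_{ik}^2\Gamma_{il}^2\,\mathrm E\frac{h_i^2F_{jkl}^2}{v_{\{i,j,k,l\}}}\le\frac{C\mathcal S}{s}.$$
Therefore $H(P_0,P_1)\le\frac12\int_0^1\sqrt{I(s)}\,ds\le C\sqrt{\mathcal S}$.

In one dimension, $H^2(N(0,1),N(0,t))\le2(t-1)^2$. Diagonalizing, and using the subadditivity of $H^2$ over products, we get
$$H^2\big(N_n(0,\Sigma_0),N_n(0,\Sigma_1)\big)\le2\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F^2. \tag{11}$$
Taking signs does not increase $H$, so (3) gives $H^2(P_0,P_{R^*})\le C\mathcal E$. The triangle inequality completes the proof. ∎

### Proof of Theorem 2

The upper bound in A is Theorem 1. Mark quantities under $P_{R^*}$ with a star, and set
$$d_{ij}=\mu_{ij}^1-\mu_{ij}^*,\qquad d_J=\kappa_J^1-\kappa_J^*,\qquad U_2=\sum_{i<j}d_{ij}^2,\qquad U_4=\sum_{|J|=4}d_J^2 .$$

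*Step 1: $U_2+U_4\ge c(\mathcal S+\mathcal E)$.* The off-diagonal entries of $I+A$ and of $R^*$ are bounded away from $\pm1$. Hence $|\mu_{ij}^0-\mu_{ij}^*|\asymp|A_{ij}-R_{ij}^*|$. Together with (9), this gives
$$\sqrt{U_2}\ge c\sqrt{\max\{\mathcal B,\mathcal E\}}-C\sqrt{\min\{\mathcal B,\mathcal E\}}. \tag{12}$$

Apply Lemma 3 in representations (a) and (c). The rows of $A$ and $R^*$ have bounded Euclidean norm, so the indices for (c) satisfy $\mathcal B^*\le C(\mathcal B+\mathcal E)$ and $\mathcal S^*\le C(\mathcal S+\mathcal E)$. By (5), the two main terms differ by
$$\delta_J-\frac4{\pi^2}\sum_{i\in J}\Big(\prod_{j\in J\setminus\{i\}}A_{ij}-\prod_{j\in J\setminus\{i\}}R_{ij}^*\Big).$$
The map $x\mapsto x^{\otimes3}$ is Lipschitz on bounded sets, so the second term has squared norm at most $C\mathcal E$. Using (8),
$$\sqrt{U_4}\ge c\sqrt{\mathcal S}-C\{(\mathcal B+\mathcal E)(\mathcal S+\mathcal E)\}^{1/4}.$$

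There is thus a constant $\varepsilon_1\in(0,1/2)$ such that $\mathcal B+\mathcal E\le\varepsilon_1(\mathcal S+\mathcal E)$ implies $U_4\ge c(\mathcal S+\mathcal E)$. In the opposite case, $\max\{\mathcal B,\mathcal E\}\ge\varepsilon_1(\mathcal S+\mathcal E)/2$. If $\varepsilon_0$ is small enough, (2) and (12) then give $U_2\ge c(\mathcal S+\mathcal E)$.

*Step 2: two statistics.* The means of $\psi_2=\sum_{i<j}d_{ij}Y_iY_j$ under the two laws differ by $U_2$. By Lemma 2, both its variances are at most $CU_2$.

With $\bar\mu=(\mu^1+\mu^*)/2$, let
$$\psi_4=\sum_{|J|=4}d_J\Big(\prod_{i\in J}Y_i-\sum_{\{i,j\}\subset J}\bar\mu_{J\setminus\{i,j\}}Y_iY_j\Big).$$
Under the two laws, $D_{ij}\psi_4$ has the opposite means $\pm\frac12\sum_{\{k,l\}}d_{\{i,j,k,l\}}d_{kl}$, where the sum is over pairs disjoint from $\{i,j\}$. By (10), the means of $\psi_4$ differ by exactly $U_4$. In Lemma 2 we have $L_1=L_3=0$, $L_4=U_4$ and $L_2\le\frac32U_2U_4$. Both variances of $\psi_4$ are thus at most $CU_4(1+U_2)$.

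*Step 3: conclusion.* For a statistic $\psi$, let $z$ be the squared difference of its two means divided by the sum of its two variances. By Steps 1 and 2, one of $\psi_2,\psi_4$ has
$$z\ge c\max\Big\{U_2,\frac{U_4}{1+U_2}\Big\}\ge c\min\{\mathcal S+\mathcal E,\sqrt{\mathcal S+\mathcal E}\}.$$
Center $\psi$ at the midpoint of its two means. The Cauchy–Schwarz inequality applied to $\sum_y\psi(\sqrt m-\sqrt{m^*})(\sqrt m+\sqrt{m^*})$ gives $H^2\ge z/(2+z)$, which proves A. Chebyshev's inequality gives $1-\mathrm{TV}\le4/z$. This proves B when $\mathcal S+\mathcal E\ge1$, and B is trivial otherwise. ∎

### Proof of Theorem 3

Since $\mathcal E\to0$, (11) gives $H(P_0,P_{R^*})\to0$. We may therefore take $R^*=I+A$. If $\sigma_n^2\to\infty$, the claim follows from (8) and Theorem 2.

Otherwise $\mathcal S$ is bounded and $\|\delta\|^2\to\sigma^2$. Let $\varepsilon=\|N\|\to0$, so that $\|A\|\le C\varepsilon$ and $r_i\le\varepsilon^2$. We use representation (b), letting first $n\to\infty$ and then $\nu\to0$.

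In this representation $g_i\sim N(0,\nu)$ and $|f_{i,s}(x)|\le2\Phi(\sqrt{2M}|x|)-1$. By dominated convergence, for small $\nu$ we have $\mathrm Ev_i^{-8}\le K_\nu$, where $K_\nu\to1$ as $\nu\to0$. By Hölder's inequality, $\mathrm Ev_J^{-1}\le\mathrm Ev_J^{-2}\le K_\nu$ for $|J|\le4$.

*Step 1: $\limsup_n\sup_sI(s)\le\sigma^2$.* Let $\mathrm{Var}_s\psi\le1$. By the Cauchy–Schwarz inequality, (4) and (6), the terms of (7) with a repeated index contribute at most $C(\sqrt{\mathcal B\mathcal S}+\mathcal B)^{1/2}=o(1)$.

If $J=\{i,j,k,l\}$ has four elements, then $b_J$ is a function of $g_{-J}$. We may thus replace $h_iF_{jkl}$ by its conditional mean given $g_{-J}$. The conditional law of $g_J$ is Gaussian with covariance $\nu I_4+o(1)$, and its mean has covariance of norm at most $\varepsilon^2/(\nu-\varepsilon)$. Its expected total variation distance from $N_4(0,\nu I_4)$ therefore tends to zero, uniformly in $J$. As $h_iF_{jkl}$ is bounded,
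$$\mathrm E[h_iF_{jkl}\mid g_{-J}]=\mathrm Eh_i\,\mathrm Ef_j'\,\mathrm Ef_k'\,\mathrm Ef_l'+e_{ijkl},$$
with $\mathrm Ee_{ijkl}^4\to0$ uniformly in the indices and in $s$.

By (6), the errors contribute at most $\{24\,\mathcal S\max\mathrm E[e_{ijkl}^2/v_J]\}^{1/2}=o(1)$. By (5) and Lemma 1, the main terms sum to $\sum_J\delta_J\mathrm Eb_J$. Finally $(\mathrm Eb_J)^2\le K_\nu\mathrm E[v_Jb_J^2]$, so (6) gives
$$|\partial_s\mathrm E_s\psi|\le\sqrt{K_\nu}\,\|\delta\|+o(1),$$
uniformly in $\psi$ and $s$. Letting $\nu\to0$ proves the claim.

*Step 2: mean and variance of $T$.* Newton's identity for the third elementary symmetric polynomial gives
$$W=\sum_{|J|=4}\delta_J\prod_{i\in J}Y_i+\frac4{3\pi^2}\sum_{i\ne j}\tau_iA_{ij}^3Y_iY_j .$$
For $W$ we thus have $L_1=L_3=0$ and $L_4=\|\delta\|^2$. We show that $L_2\to0$ uniformly in $s$.

The quadratic part of $W$ contributes $O(\sqrt{\mathcal B})$ to $\sqrt{L_2}$. For the quartic part, write $\mu=\mu^s$. By duality it suffices to bound
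$$\sum_{i,j,k,l\text{ distinct}}\tau_iA_{ij}A_{ik}A_{il}\,(Z_{ij}\mu_{kl}+\mu_{ij}Z_{kl})$$
over symmetric matrices $Z$ with zero diagonal and $\|Z\|_F\le1$. By (9), $|\mu_{ij}|\le C|A_{ij}|$. Also $\|\mu\|\le C\varepsilon$, because the cubic error in (9) has absolute row sums at most $C\varepsilon^3$.

Without the distinctness restriction, the sum equals
$$\sum_i\tau_i(AZ)_{ii}(A\mu A)_{ii}+\mathrm{tr}(ZAQA),\qquad Q=\mathrm{diag}\{\tau_i(A\mu)_{ii}\}.$$
The first term is at most $C\varepsilon\sum_ir_i^{3/2}|Z_{i\cdot}|\le C\varepsilon\sqrt{\mathcal S}$ in modulus. Since $|Q_{ii}|\le Cr_i$, the second is at most $\|A\|\,\|QA\|_F\le C\varepsilon\sqrt{\mathcal S}$.

All three matrices have zero diagonal, so the only added terms have $j=k$ or $j=l$. They are controlled by
$$\Big|\sum_{i,j,l}\tau_iA_{ij}^2Z_{ij}A_{il}\mu_{jl}\Big|\le C\Big(\sum_{i,j}A_{ij}^4r_ir_j\Big)^{1/2},\qquad\Big|\sum_{i,j,l}\tau_iA_{ij}^2\mu_{ij}A_{il}Z_{jl}\Big|\le C\sqrt{\mathcal B}\,\|AZ\|_F .$$
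Both bounds tend to zero, the first by (4). Hence $L_2\to0$.

Lemma 2, with $\theta\le C(\nu+\varepsilon)$, now gives $\limsup_n\sup_s\mathrm{Var}_sT\le\sigma^2$. By Lemma 3 and (5), $\|\kappa^s-\kappa^0-s\delta\|\to0$. By (9), $\|\mu^s-\mu^0\|_F\to0$. Hence (10) gives $\mathrm E_sT\to s\sigma^2$, uniformly in $s$.

*Step 3: the path is asymptotically an exponential family.* Since $\mathrm{Cov}_s(\ell_s,T)=\partial_s\mathrm E_sT$,
$$\int_0^1\mathrm E_s(\ell_s-T+\mathrm E_sT)^2ds=\int_0^1\{I(s)+\mathrm{Var}_sT\}\,ds-2(\mathrm E_1T-\mathrm E_0T).$$
By Steps 1 and 2, the right side has upper limit at most zero. Therefore
$$\int_0^1\mathrm E_s|\ell_s-T+s\sigma^2|\,ds\to0 .$$

For each $y$,
$$\partial_s\big\{m_se^{-sT+s^2\sigma^2/2}\big\}=m_s(\ell_s-T+s\sigma^2)\,e^{-sT+s^2\sigma^2/2}.$$
Integrating shows that, for every fixed $t>0$ and $s\in[0,1]$,
$$\sum_{y:\,|T(y)|\le t}\big|m_s(y)-m_0(y)e^{sT(y)-s^2\sigma^2/2}\big|\to0. \tag{13}$$

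By Step 2, $P_s(|T|>t)=O(t^{-2})$ uniformly in $s$ and $n$. Any subsequential limit $T_\infty$ of $T$ under $P_0$ therefore satisfies $\mathrm Ee^{sT_\infty}=e^{s^2\sigma^2/2}$ for all $s\in[0,1]$. A moment generating function on an interval determines the law, so $T$ converges to $N(0,\sigma^2)$ under $P_0$.

Taking $s=1$ in (13) proves A under $P_0$. Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) then give mutual contiguity, A under $P$, and the limit laws in B. The test which rejects the probit model when $\mathrm{BF}>1$ attains $1-\mathrm{TV}$, and its error sum tends to $2\Phi(-\sigma/2)$. ∎
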